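\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{\textbf{A Two-Point Proof of the Uniqueness Theorem for Vector-Valued Bivariate Lorenz Surfaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Lorenz curve and a mean together determine a distribution. Shifna and Sunoj extended this fact to non-negative absolutely continuous bivariate distributions with finite means, which are determined by their vector-valued bivariate Lorenz surface (VBLS) and conditional mean functions. We give a self-contained proof that rests on one inequality between two values of the surface. It uses no differentiation, no continuity property of quantile functions and no earlier characterization theorem, and it replaces absolute continuity by continuity of the marginals. In this larger class, the same inequality shows that if the surfaces and conditional means agree on the uniform grid of mesh $1/m$, then the joint survival functions differ by at most $4/m$. We also include a direct proof of the strong consistency of the empirical VBLS at fixed conditioning levels under i.i.d.\ sampling.
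\end{abstract}
\end{frontmatter}

\section{Introduction}

The Lorenz curve \citep{lorenz} records how a total, such as income, is shared within a population. For a non-negative random variable with quantile function $Q$ and mean $0<\mu<\infty$, \citet{gast71} wrote it as
\[
L(u)=\frac1\mu\int_0^uQ(p)\,dp,\qquad 0\le u\le1.
\]
It is classical that $L$ and $\mu$ determine the distribution. The usual proof differentiates $L$ to recover $Q$; see \citet[Proposition 2.4]{melot} and \citet[Proposition 3.1]{sarabia}. Another proof uses the convex duality between integrated quantile functions and integrated distribution functions; see \citet{ogr} and \citet[Theorem 3]{gush}.

Multivariate versions of the curve have been built from zonoids \citep{kosh}, copulas \citep{grothe} and optimal transport \citep{fan}. Starting from the bivariate quantile functions of \citet{vn}, \citet{ss} introduced the vector-valued bivariate Lorenz surface (VBLS). Its components are the Lorenz curves of each variable given that the other exceeds a quantile. Their main characterization result, Theorem 5.1, states that the VBLS and the conditional means determine a non-negative absolutely continuous distribution with finite means. Their proof identifies the conditional quantiles almost everywhere by the Lebesgue differentiation theorem, and then everywhere by one-sided continuity. It next identifies the marginal quantiles, and finally invokes the characterization of a joint distribution by its bivariate quantile function.

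The present note proves the theorem without recovering any quantile function. If two conditional distribution functions differ at a point $x$, then the two surfaces, multiplied by their means, have chords over a common interval whose slopes are separated by $x$. So the hypotheses force agreement of the survival functions to spread along lines parallel to the axes, and at the origin agreement is automatic. The chord inequality itself is not new: it is the elementary part of the subgradient relation in \citet[equation (17)]{gush}. Our contribution is to show that it suffices for the whole bivariate theorem, and for a finite version of it.

Section 2 recalls the VBLS. Section 3 proves the uniqueness theorem and its finite version, for non-negative vectors with continuous marginals and finite means. Section 4, which is independent of Section 3, treats the consistency of the nonparametric estimator in the same class.

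\section{Vector-valued bivariate Lorenz surface}

The quantile function of a distribution function $G$ on $[0,\infty)$ is $Q(p)=\inf\{x\ge0:G(x)\ge p\}$, $0\le p<1$. The infimum is attained because $G$ is right-continuous. Hence, for $x\ge0$,
\begin{equation}\label{galois}
Q(p)\le x\iff p\le G(x).
\end{equation}

Let $(X_1,X_2)$ be a non-negative random vector with finite means and continuous marginal distribution functions $F_1,F_2$, whose quantile functions are $Q_1,Q_2$. Every non-negative absolutely continuous vector with finite means is of this kind. Continuity gives $X_i>0$ almost surely and $P(X_i>Q_i(u))=1-u$. Put $\bar F(x_1,x_2)=P(X_1>x_1,X_2>x_2)$ and, for $0\le u_2<1$,
\[
F_{12}(x_1;u_2)=P\big(X_1\le x_1\mid X_2>Q_2(u_2)\big).
\]
If $u_2=F_2(x_2)<1$, the events $\{X_2>x_2\}$ and $\{X_2>Q_2(u_2)\}$ are nested and have the same probability. Therefore
\begin{equation}\label{product}
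\bar F(x_1,x_2)=(1-u_2)\big(1-F_{12}(x_1;u_2)\big),\qquad u_2=F_2(x_2)<1.
\end{equation}
Denote the quantile function and the mean of $F_{12}(\cdot\,;u_2)$ by $Q_{12}(\cdot,u_2)$ and $\mu_{12}(u_2)\in(0,\infty)$. Interchanging the coordinates defines $F_{21}(\cdot\,;u_1)$, $Q_{21}(u_1,\cdot)$ and $\mu_{21}(u_1)$.

\begin{defi}[\citealp{ss}]
The VBLS of $(X_1,X_2)$ is $\mathbf L=(L_{12},L_{21})$ on $[0,1)^2$, where
\[
\begin{aligned}
L_{12}(u_1,u_2)&=\frac1{\mu_{12}(u_2)}\int_0^{u_1}Q_{12}(p,u_2)\,dp,\\
L_{21}(u_1,u_2)&=\frac1{\mu_{21}(u_1)}\int_0^{u_2}Q_{21}(u_1,p)\,dp.
\end{aligned}
\]
\end{defi}

We abbreviate
\[
K(u_1,u_2)=\mu_{12}(u_2)L_{12}(u_1,u_2)=\int_0^{u_1}Q_{12}(p,u_2)\,dp.
\]
A superscript indicates the random vector to which a function belongs.

\section{Characterizations}

The following statement contains Theorem 5.1 of \citet{ss}.

\begin{thm}\label{main}
Let $(X_1,X_2)$ and $(Y_1,Y_2)$ be non-negative random vectors with continuous marginal distribution functions and finite means. Suppose that, for all $u_1,u_2\in[0,1)$,
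\begin{equation}\label{hyp}
\mathbf L^X(u_1,u_2)=\mathbf L^Y(u_1,u_2),\quad
\mu_{12}^X(u_2)=\mu_{12}^Y(u_2),\quad
\mu_{21}^X(u_1)=\mu_{21}^Y(u_1).
\end{equation}
Then $(X_1,X_2)\overset d=(Y_1,Y_2)$. The equalities for $L_{21}$ and $\mu_{21}$ are needed only at $u_1=0$.
\end{thm}

\begin{proof}
We claim that if $\bar F^X$ and $\bar F^Y$ agree at $(0,x_2)$, then they agree at $(x_1,x_2)$ for every $x_1\ge0$. The premise says that $F_2^X(x_2)=F_2^Y(x_2)$; call this value $u_2$. If $u_2=1$, both survival functions vanish at $(x_1,x_2)$. If $u_2<1$ and the claim fails, then by \eqref{product}, after exchanging $X$ and $Y$ if necessary, there are $a,b\in[0,1)$ with
\[
F_{12}^X(x_1;u_2)\le a<b\le F_{12}^Y(x_1;u_2).
\]
By \eqref{galois}, $Q_{12}^Y(p,u_2)\le x_1<Q_{12}^X(p,u_2)$ for $a<p<b$. Integrating over $(a,b)$,
\begin{equation}\label{chord}
K^Y(b,u_2)-K^Y(a,u_2)\le(b-a)x_1<K^X(b,u_2)-K^X(a,u_2).
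\end{equation}
This contradicts $K^X=K^Y$ and proves the claim.

Both survival functions equal $1$ at $(0,0)$. The claim with the coordinates interchanged, used at the level $u_1=0$, shows that they agree at every $(0,x_2)$, $x_2\ge0$. The claim itself then gives $\bar F^X=\bar F^Y$ on $[0,\infty)^2$. As both vectors are almost surely positive, they have the same distribution.
\end{proof}

The argument relies on \eqref{galois} and \eqref{product}. A proof by differentiation also needs these two facts, to pass from the quantile functions back to the joint distribution. What has been removed is the preceding recovery of the quantile functions.

The conditional means in Theorem \ref{main} cannot be replaced by the marginal means. This can be seen from the model in Theorem 5.4 of \citet{ss}.

\begin{ex}
Take Gumbel's survival function $\bar F(x_1,x_2)=\exp(-x_1-x_2-\theta x_1x_2)$, $0\le\theta\le1$. Both marginal means are $1$, and $F_{12}(\cdot\,;u_2)$ is exponential with rate $1-\theta\log(1-u_2)$. Thus
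\[
L_{12}(u_1,u_2)=u_1+(1-u_1)\log(1-u_1),
\]
and symmetrically for $L_{21}$. The distribution depends on $\theta$, while the VBLS and the marginal means do not.
\end{ex}

Lorenz ordinates are often available only at finitely many levels, and \citet{gast72} and \citet{mehran} bounded the univariate Gini index from such data. Since \eqref{chord} involves only two ordinates of each surface, it still applies in that situation.

\begin{thm}\label{grid}
Let $(X_1,X_2)$ and $(Y_1,Y_2)$ be non-negative random vectors with continuous marginal distribution functions and finite means, and let $m\ge1$ be an integer. If \eqref{hyp} holds for all $u_1,u_2\in\{0,1/m,\dots,(m-1)/m\}$, then
\[
\sup_{x_1,x_2\ge0}\big|\bar F^X(x_1,x_2)-\bar F^Y(x_1,x_2)\big|\le\frac4m.
\]
\end{thm}

\begin{proof}
Fix $x_1,x_2\ge0$ and put $D=\{0,1/m,\dots,1\}$. Let $u_2\in D\setminus\{1\}$. Since $\int_0^1Q_{12}(p,u_2)\,dp=\mu_{12}(u_2)$, the integrals $K^X(\cdot,u_2)$ and $K^Y(\cdot,u_2)$ agree on all of $D$, including the endpoint $1$. By \eqref{chord}, the closed interval with endpoints $F_{12}^X(x_1;u_2)$ and $F_{12}^Y(x_1;u_2)$ cannot contain two points $a<b$ of $D$. So some point of $D$ lies within $1/m$ of both endpoints, and
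\begin{equation}\label{twom}
\big|F_{12}^X(x_1;u_2)-F_{12}^Y(x_1;u_2)\big|\le\frac2m.
\end{equation}

The same reasoning for $L_{21}$ at $u_1=0$ gives a point $v\in D$ within $1/m$ of both $F_2^X(x_2)$ and $F_2^Y(x_2)$. If $v=1$, both survival functions are at most $1/m$ at $(x_1,x_2)$, and we are done. If $v<1$, the events $\{X_2>x_2\}$ and $\{X_2>Q_2^X(v)\}$ are nested and their probabilities differ by at most $1/m$. Hence
\[
\big|\bar F^X(x_1,x_2)-(1-v)\big(1-F_{12}^X(x_1;v)\big)\big|\le\frac1m,
\]
and likewise for $Y$. These two bounds, together with \eqref{twom} at $u_2=v$, give the result.
\end{proof}

The order $1/m$ cannot be improved.

\begin{ex}
Let $X_1,X_2$ be independent and uniform on $(0,1)$. Put $(Y_1,Y_2)=(h(X_1),X_2)$, where $h(p)=p/2+1/(4m)$ for $p\le1/m$ and $h(p)=p$ otherwise. The quantile function of $Y_1$ equals $h$ on $(0,1)$, and $\int_0^{1/m}h(p)\,dp=\int_0^{1/m}p\,dp$. By independence, \eqref{hyp} holds on the grid. The survival functions differ by $1/(4m)$ at $(1/(4m),0)$.
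\end{ex}

\section{Nonparametric estimation of the VBLS}

For a sample $(X_{1i},X_{2i})_{i=1}^n$ and $u_2\in(0,1)$, let $S$ be the set of indices $i$ for which $X_{2i}$ exceeds the order statistic $X_{2(\lceil nu_2\rceil)}$. Let $\hat G$ and $\hat\mu$ be the empirical distribution function and the mean of $\{X_{1i}:i\in S\}$. The estimator $\hat L_{12}(\cdot,u_2)$ of \citet{ss} is the Lorenz curve of $\hat G$, and $\hat L_{21}$ is defined symmetrically.

Their Theorem 6.1 asserts pointwise strong consistency. Its proof uses convergence of the sample quantile, which can fail when $F_2$ equals $u_2$ on an interval. The proof below avoids that step by counting indices. Its last step is Scheff\'e's argument. For the univariate theory, see \citet{goldie} and \citet{melot}.

\begin{thm}
Let $(X_{1i},X_{2i})_{i\ge1}$ be i.i.d.\ copies of a non-negative random vector with continuous marginal distribution functions and finite means. For each fixed $u_2\in(0,1)$,
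\[
\sup_{0\le u_1<1}\big|\hat L_{12}(u_1,u_2)-L_{12}(u_1,u_2)\big|\xrightarrow{a.s.}0.
\]
The same holds for $\hat L_{21}$ with the coordinates interchanged.
\end{thm}

\begin{proof}
All limits in $n$ are almost sure. Write $G=F_{12}(\cdot\,;u_2)$, $\mu=\mu_{12}(u_2)$ and $T=\{i\le n:X_{2i}>Q_2(u_2)\}$. Ties have probability zero, so $|S|/n\to1-u_2$. By the strong law of large numbers, $|T|/n\to1-u_2$ as well. The sets $S$ and $T$ are nested, so $|S\triangle T|/n\to0$.

For a Borel function $g\ge0$ with $Eg(X_1)<\infty$ and a positive integer $M$,
\[
\frac1n\sum_{i\in S\triangle T}g(X_{1i})\le M\frac{|S\triangle T|}{n}+\frac1n\sum_{i=1}^n\big(g(X_{1i})-M\big)^+.
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that the left side tends to $0$. The strong law for the sum over $T$ now gives $\int g\,d\hat G\to\int g\,dG$. Take for $g$ the identity and the indicators of $[0,r]$ with $r$ rational. Then $\hat\mu\to\mu$, and $\hat G\to G$ pointwise by monotonicity and the continuity of $G$.

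By \eqref{galois} and Tonelli's theorem, $\mu L_{12}(u_1,u_2)=\int_0^\infty(u_1-G(x))^+\,dx$, and the same formula holds for $\hat\mu$, $\hat L_{12}$ and $\hat G$. Therefore, for every $u_1$,
\[
\big|\hat\mu\hat L_{12}-\mu L_{12}\big|\le\int_0^\infty|\hat G-G|\,dx
=2\int_0^\infty(\hat G-G)^+\,dx+\hat\mu-\mu.
\]
Since $(\hat G-G)^+\le1-G$, which is integrable, the right side tends to $0$ by dominated convergence. As $\hat\mu\to\mu>0$ and $0\le L_{12}\le1$, the assertion follows.
\end{proof}

\end{document}
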